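# Exact Limits on Improving Channel Allocation in Interference-Coupled RAN Slicing with Long Buffers and Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the radio access network (RAN) slicing model of Hashemian and Ashtiani, a lookup table decides which channels each slice uses, but not how many. We determine the factor by which the best table can increase the traffic carried by their interference-aware policy, and by fast random hopping. Traffic counts as carried if blocking vanishes as the buffers grow. The factors are worst-case over networks and traffic, in the limit of many channels per slice.

With one slice in each of $B$ cells on a common band, the factor for the interference-aware policy is exactly $B-1$, and no table has a larger one. For three such cells, it is exactly $4/3$ for random hopping and $1$ for an explicit table that we propose. For arbitrary slicing in which each channel overlaps at most $d$ others, the factor for random hopping is exactly $(d+1)^{d+1}/d^d$. The factors for the interference-aware policy and for the table that maximizes sum capacity are unbounded, already with three slices and $d=1$. The upper bounds hold at every signal-to-noise ratio (SNR), and the matching examples use high SNR.

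## I. Introduction

Network slicing lets several operators run their services on one RAN. When slices in neighboring cells hold overlapping spectrum, their queues become coupled. A backlog in one slice keeps its channels busy, which slows the other slices and keeps their channels busy in turn.

Hashemian and Ashtiani [1] model each slice as a multi-server queue whose servers are channels. They propose an interference-aware lookup table, in which slices choose their least interfered channels in order of load. In their experiments, this table reduces delay by up to about 21% relative to random allocation, but raises throughput by less than 2%. We ask how much more traffic a better table could carry.

The answer depends on one feature of the model: a slice never leaves a channel idle while a flow is waiting. A table can therefore move interference between channels, but it cannot silence a congested slice.

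### A. Related Works

The flow-level model of coupled cells is due to Bonald, Borst, Hegde and Proutière [2]. Borst, Jonckheere and Leskelä [3], building on Szpankowski [4], characterized the stability region of a given monotone service allocation through a sequence of partly saturated systems. We borrow their idea of releasing saturated queues one at a time. Their characterization does not compare different allocations, and a general table need not be monotone.

Capacity gains from scheduling the activity of base stations were studied in [5]. Dynamic frequency reuse was studied in [6], and the NP-hardness of a static slice placement problem was shown in [7]. Among worst-case results, the closest are those for maximal scheduling, whose guaranteed fraction of capacity is the reciprocal of an interference degree [8] (see [9] for cumulative interference). The upper bound in our Theorem 1 uses a union bound in the same spirit. In those models, however, conflicting links are kept silent.

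Our analysis uses fluid limits in the manner of Dai [10]. The tree recursion in Theorem 3, with its threshold $d^d/(d+1)^{d+1}$, is familiar from Shearer's work on the local lemma [11]. We know of no earlier tight bounds on what the choice of channels can gain in the model of [1].

### B. Contributions

We define the *improvement factor* of a policy as the largest multiple by which another policy can increase its carried traffic, with long buffers and many channels. Our contributions are:

- Proving that on a common band all tables are within a factor $B-1$ of each other, for any number of channels, and that the policy of [1] attains this worst case in the many-channel limit.
- Proposing a table for three cells on a common band that is optimal in this limit and needs no knowledge of the arrival rates.
- Finding the exact factor of random hopping for three cells on a common band, and for arbitrary slicing.
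- Constructing a three-slice configuration in which both the policy of [1] and exhaustive maximization of sum capacity lose an unbounded factor.

**Table I. Improvement factors (long buffers, many channels)**

| Slicing configuration | Interference-aware [1] | Random hopping | Algorithm 1 |
|---|---|---|---|
| Common band, 3 cells | $2$ | $4/3$ | $1$ |
| Common band, $B$ cells | $B-1$ | at most $B-1$ | n/a |
| Arbitrary, overlap degree $d$ | $\infty$ | $(d+1)^{d+1}/d^d$ | n/a |

Section II gives the model, and Section III develops the queueing tools. Sections IV and V treat a common band, Section VI treats arbitrary slicing, and Section VII concludes.

## II. System Model

### A. Slices and Service Rates

There are $N$ slices. Slice $s$ has $Q_s$ channels and a buffer of size $R$. Its flows arrive as a Poisson process of rate $\lambda_s>0$ and have exponential sizes. When it holds $n_s$ flows, exactly $b_s=\min(n_s,Q_s)$ of its channels are active. Arrivals are blocked when $n_s=Q_s+R$.

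An *allocation* specifies the active channels of every slice. An active channel $(s,q)$ completes flows at a rate $\mu_{s,q}\in(0,\infty)$. This rate depends only on which overlapping channels of other slices are active, and it does not increase when more of them are. The service rate $M_s$ of slice $s$ is the sum of $\mu_{s,q}$ over its active channels. A configuration has *overlap degree* $d$ if each channel overlaps at most $d$ others.

Our upper bounds need no further assumption on the rates. Our examples use the physical model of [1], with hexagonal cells, uniformly distributed users and channels of equal width $w$. The rate $\mu_{s,q}$ is then the capacity

$$C=\eta_1w\left(\mathbb E_l\left[\frac1{\log_2(1+\eta_2\,\mathrm{SINR}(l))}\right]\right)^{-1},\qquad \mathrm{SINR}(l)=\frac{P_b|l-z_b|^{-\alpha}}{N_0+\sum_{b'}P_{b'}|l-z_{b'}|^{-\alpha}},$$

divided by the mean flow size. Here $l$ is uniform in the serving cell $b$, whose base station is at its center $z_b$ and has power $P_b$ per channel. The sum runs over the other cells active on the same frequency. We use three properties of $C$.

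- **(C1)** Additional interference strictly decreases $C$.
- **(C2)** If the SINR is multiplied everywhere by at least $k\le1$, then so is $C$. This follows from the concavity of the logarithm.
- **(C3)** For fixed powers and $N_0\to0$, the capacity of an interference-free channel tends to infinity, while that of an interfered channel stays bounded.

### B. Channel Allocation Policies

A *table* assigns to each state $\mathbf n$ an allocation with the required counts $b_s$. For such a table, the resulting Markov chain is the one in [1, Sec. V], before its stationary distribution is approximated. We also allow an entry to be a distribution over allocations. This represents fast time sharing, and the service rates are then averaged.

A *policy* is a choice of table for each $R$. It may depend on the arrival rates. We study three particular policies.

- **Interference-aware (IA).** This is Algorithm 2 of [1]. Slices are processed in decreasing order of $n_s/Q_s$. Each takes its $b_s$ channels of highest capacity, given the choices already made. Ties are broken arbitrarily.
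- **Maximum sum (MS).** In each state, an exhaustive search maximizes the total capacity of the active channels.
- **Random hopping (RH).** Each slice independently uses a uniformly random set of $b_s$ channels, redrawn much faster than flows complete.

Under RH the rates are averaged arithmetically. This differs from the random-allocation formula of [1], which averages harmonically over interference vectors.

### C. The Improvement Factor

A policy *carries* $\lambda$ if the stationary blocking probability of every slice tends to zero as $R\to\infty$. Equivalently, every throughput in [1, Sec. IV] tends to the offered traffic.

The *$m$-fold version* of a network repeats its spectrum $m$ times. Slice $s$ then has $mQ_s$ channels and still one queue. Each copy of the spectrum has the original overlaps and rates, and different copies do not overlap.

A policy $\mathsf P$ is *$\gamma$-improvable* in a network if there is a $\lambda$ such that, for infinitely many $m$, some policy carries $m\lambda$ in the $m$-fold version while $\mathsf P$ does not carry $m\lambda/\gamma$. For a class of networks, the *improvement factor* $G(\mathsf P)$ is the supremum of $1$ and all such $\gamma$. In our examples the separation holds for all large $m$, and the better policy is a fixed ordering of each slice's channels.

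## III. Queueing Theoretic Analysis

### A. Operating Points

Let $\mathcal K$ be the closed convex hull of all entries of all tables of $\mathsf P$, viewed as distributions over allocations. Every $\nu\in\mathcal K$ is supported on allocations that $\mathsf P$ can produce. For RH, every $\nu\in\mathcal K$ is uniform conditionally on the counts $(b_s)$.

Slice $s$ is *saturated* under $\nu$ if $b_s=Q_s$ almost surely. It is *balanced* if

$$\lambda_s\,\nu(b_s\ge k)=\mathbb E_\nu[M_s;\,b_s>k],\qquad k=0,\dots,Q_s-1. \tag{1}$$

The case $k=0$ says that $\mathbb E_\nu M_s=\lambda_s$. Conversely, a saturated slice with $\mathbb E_\nu M_s=\lambda_s$ is balanced. An *operating point* is a $\nu\in\mathcal K$ under which every slice is saturated or balanced.

**Proposition 1.**

*(a) If $\mathsf P$ carries $\lambda$, then for every nonempty set $T$ of slices there is an operating point at which all of $T$ is saturated and $\mathbb E M_s\ge\lambda_s$ for some $s\in T$.*

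*(b) If $\mathsf P$ does not carry $\lambda$, then for every ordering of the slices there are a slice $j$ and an operating point at which the slices before $j$ are balanced, $j$ is saturated, and $\mathbb E M_j<\lambda_j$.*

*Proof.* See Appendix A. ∎

Operating points are unchanged when $\lambda_s$ and all rates of slice $s$ are multiplied by one constant. We may therefore choose a separate unit of rate for each slice.

Suppose that some policy carries $\lambda$. Apply (a) to the set of all slices, call the resulting slice $1$, remove it, and repeat. We obtain a *release order* $1,\dots,N$ and operating points $\nu_1,\dots,\nu_N$ such that

$$T_j=\{j,\dots,N\}\text{ is saturated under }\nu_j,\qquad \mathbb E_{\nu_j}M_j\ge\lambda_j. \tag{2}$$

### B. The Many-Channel Limit

In the $m$-fold version, let $X_s=b_s/(mQ_s)$. A *limit point* is a sequence of operating points for the traffic $m\lambda$, with $m\to\infty$, such that:

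- each slice is saturated throughout the sequence or balanced throughout it;
- the law of $X$ converges weakly;
- $\mathbb EM_s/m$ converges to some $\omega_s$ for each $s$.

Every sequence of operating points with $m\to\infty$ has such a subsequence. Let $x_s^+$ and $x_s^-$ be the essential supremum and infimum of $X_s$ under the limiting law. Balanced slices have $\omega_s=\lambda_s$, and saturated slices have $x^\pm_s=1$. Proposition 1 gives two tests.

- **(A)** If $\mathsf P$ carries $m\lambda$ for infinitely many $m$, then every nonempty $T$ is saturated at some limit point with $\omega_s\ge\lambda_s$ for some $s\in T$.
- **(B)** If $\mathsf P$ fails to carry $m\lambda$ for infinitely many $m$, then for every ordering there are $j$ and a limit point with $j$ saturated and $\omega_i\le\lambda_i$ for all $i\le j$.

**Proposition 2.** *Consider a limit point and a slice $s$. Let $\varphi:[0,1]^N\to\mathbb R$ be continuous, nondecreasing in coordinate $s$, and nonincreasing in the others. With error terms uniform in $X$:*

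*(i) if $\mathbb E[M_s\mid X]/m\ge\varphi(X)-o(1)$, then $\varphi(x^+)\le\omega_s$;*

*(ii) if $\mathbb E[M_s\mid X]/m\le\varphi(X)+o(1)$, then $\varphi(x^-)\ge\omega_s$.*

*Proof.* See Appendix B. ∎

## IV. Slices on a Common Band

A *common-band network* has one slice in each of $B\ge2$ cells, and all slices hold the same $m$ identical channels. It is the $m$-fold version of a single-channel network. The first numerical scenario of [1] is of this kind, with $B=3$ and $m=5$.

Write $r_s(A)$ for the rate of slice $s$ on a channel whose set of active slices is $A$, with $r_s(A)=0$ for $s\notin A$. If the channel is chosen uniformly at random, then $\mathbb EM_s=m\,\mathbb E\,r_s(A)$.

**Theorem 1.** *In a common-band network with any $m$, if some policy carries $m\lambda$, then every policy carries $tm\lambda$ for all $0<t\le1/(B-1)$. Over these networks, $G(\mathrm{IA})=B-1$.*

*Proof.* **Upper bound.** Take a release order and put $\ell_j=\lambda_j/r_j(T_j)$. By (2), $\ell_j\le1$.

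Let $j\ge2$. Under $\nu_j$, slice $j-1$ has rate at most $r_{j-1}(T_{j-1})$ wherever it is active. Whether it is balanced or saturated, it is therefore active with probability at least $\ell_{j-1}$. Hence

$$\lambda_j\le r_j(T_{j-1})+(1-\ell_{j-1})\big(r_j(T_j)-r_j(T_{j-1})\big). \tag{3}$$

Now consider any policy with traffic $tm\lambda$, where $t\le1$. Take an operating point at which $1,\dots,j-1$ are balanced and $j$ is saturated. We claim that

$$(j-1)t\le1\quad\Longrightarrow\quad\mathbb E\,r_j(A)\ge t\lambda_j. \tag{4}$$

For $j=1$, this holds because $r_1(A)\ge r_1(T_1)\ge\lambda_1$.

For $j\ge2$, let $Z_i$ be the probability that none of $1,\dots,i$ is active, with $Z_0=1$. For $i<j$, balance gives

$$t\lambda_i=\mathbb E\,r_i(A)\ge r_i(T_i)(Z_{i-1}-Z_i),$$

so $Z_i\ge Z_{i-1}-t\ell_i$. It follows that $Z_{j-2}\ge1-(j-2)t\ge t$ and $Z_{j-1}\ge t(1-\ell_{j-1})$. By monotonicity of the rates and (3),

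$$\mathbb E\,r_j(A)\ge Z_{j-2}\,r_j(T_{j-1})+Z_{j-1}\big(r_j(T_j)-r_j(T_{j-1})\big)\ge t\lambda_j.$$

This proves (4). Proposition 1(b) now gives the upper bound, which also settles the case $B=2$.

**Lower bound.** Let $B\ge3$ and $\varepsilon>0$. Choose $P_B$ so large that, throughout each other cell, the interference from the remaining base stations is at most $\varepsilon$ times that from base station $B$. Then take $N_0$ small. By (C2) and (C3), in suitable units:

- each slice $i<B$ always has rate at least $1-\varepsilon$, and has rate at most $1$ when $B$ is active on the same channel;
- slice $B$ has rate $1$ when alone on a channel, and at most $\varepsilon$ otherwise.

For $0<\rho<1-\varepsilon$, set

$$\lambda_i=(1-\varepsilon)\rho\quad(i<B),\qquad\lambda_B=1-\rho-\varepsilon. \tag{5}$$

The table in which every slice uses its lowest-numbered channels carries $m\lambda$ for all large $m$. Indeed, suppose otherwise, and apply (B) with the order $1,\dots,B$. The case $j<B$ is impossible, since then $\omega_j\ge1-\varepsilon>\lambda_j$. If $j=B$, Proposition 2(i) with $\varphi=(1-\varepsilon)X_i$ gives $x_i^+\le\rho$ for $i<B$. Since $M_B/m\ge X_B-\max_{i<B}X_i$, we get $\omega_B\ge1-\rho>\lambda_B$, a contradiction.

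Next consider any policy with traffic $tm\lambda$, where $t<1$, and a limit point with $B$ saturated. There $M_i/m\le X_i$ for $i<B$. Each such slice is saturated or has $\omega_i=t\lambda_i$, so Proposition 2(ii) gives

$$x_i^-\ge t(1-\varepsilon)\rho. \tag{6}$$

Under IA, slice $B$ is processed before all unsaturated slices. By (C1), each of those slices picks channels used only by $B$, as long as any remain. Therefore

$$M_B/m\le\Big(1-\sum_{i<B}X_i\Big)^++\varepsilon.$$

This bound also holds when another slice uses all its channels.

Given $1/(B-1)<t<1$, choose $\rho$ and then $\varepsilon$ so that $(B-1)t(1-\varepsilon)\rho\ge1$ and $\varepsilon<t\lambda_B$. Proposition 2(ii) gives $\omega_B\le\varepsilon<t\lambda_B$. By (A) with $T=\{B\}$, IA fails to carry $tm\lambda$ for all large $m$. ∎

In this example, the weak cells avoid each other for a negligible benefit, and together they cover the whole band of the congested cell.

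Asymmetry is necessary for any gain. Suppose that all slices have the same $\lambda_s$ and the same full-interference rate $r$. By Proposition 1, every policy then carries $m\lambda$ exactly when $\lambda_s\le r$. This is consistent with the throughput gain of 0.1% observed in the symmetric scenario of [1].

## V. Proposing an Optimal Table for Three Cells

The example suggests that two slices should sometimes overlap on purpose, in order to protect a congested third. Overlapping also slows the two slices, so that they occupy more channels. For three cells on a common band, one sign decides between these effects.

For a slice $s$, let $u$ and $v$ be the other two. Define

$$\theta_u=\frac{r_u(\{1,2,3\})}{r_u(\{u,s\})},\qquad\theta_v=\frac{r_v(\{1,2,3\})}{r_v(\{v,s\})},\qquad D_A=r_s(\{s\})-r_s(\{s\}\cup A),$$

$$\sigma_s=\theta_uD_{\{u\}}+\theta_vD_{\{v\}}-D_{\{u,v\}}. \tag{7}$$

> **Algorithm 1: Sign table**
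>
> 1. Compute $\sigma_1,\sigma_2,\sigma_3$ once.
> 2. Suppose that exactly one slice $s$ uses all its channels.
>    - If $\sigma_s\ge0$, the other two fill the band from the same end.
>    - If $\sigma_s<0$, they fill it from opposite ends.
> 3. In all other states, use any allocation.

The slices need to exchange only whether all their channels are busy.

**Theorem 2.** *Over common-band networks with three cells, the sign table has $G=1$, and $G(\mathrm{RH})=4/3$.*

*Proof.* **Upper bounds.** Suppose that some policy carries $m\lambda$ for some $m$, and take a release order. Use the notation of (7) with $s=3$, and choose units with $r_i(\{i,3\})=1$ for $i=1,2$. Put $r_0=r_3(\{3\})$ and $c=\theta_1+\theta_2-1$.

On a channel used by slice 3, let $p=(p_0,p_1,p_2,p_{12})$ list the probabilities that neither, only 1, only 2, or both of the other slices are active. The mean rates are

$$f_i(p)=p_i+\theta_ip_{12}\quad(i=1,2),$$

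$$f_3(p)=p_0r_0+p_1r_3(\{1,3\})+p_2r_3(\{2,3\})+p_{12}r_3(\{1,2,3\}).$$

*Step 1: some $p$ satisfies $f_s(p)\ge\lambda_s$ for all $s$.* Put $\ell=\lambda_1/\theta_1\le1$. Inequality (3) for $j=2$ reads

$$\lambda_2\le1-\ell(1-\theta_2). \tag{8}$$

Under $\nu_3$, slice 3 has mean rate at least $\lambda_3$. Slice 1 has mean rate at least $\lambda_1$, whether it is balanced or saturated. If slice 2 is balanced, take the $p$ induced by $\nu_3$. If slice 2 is saturated, then slice 1 is active with probability at least $\ell$, and $p=(0,0,1-\ell,\ell)$ works by (8) and monotonicity.

*Step 2: what failure implies.* Let $t<1$, and suppose that RH or the sign table fails to carry $tm\lambda$ for infinitely many $m$. By (4), the slice $j$ in Proposition 1(b) must be 3. We obtain a limit point with slice 3 saturated and $\omega_s\le t\lambda_s$ for all $s$.

Given $X=x$, the policy produces a law $q(x)$ with marginals $x_1,x_2$. Its entry $q_{12}$ is $x_1x_2$ for hopping, $\min(x_1,x_2)$ for the same end, and $(x_1+x_2-1)^+$ for opposite ends. In each case $f_s(q(x))$ has the monotonicity required by Proposition 2. Hence $q=q(x^+)$ satisfies $f_s(q)\le t\lambda_s$ for all $s$.

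*Step 3: comparing $q$ with $p$.* Put $\lambda_i'=f_i(q)/t\le\lambda_i$ for $i=1,2$. Among the laws with $f_1\ge\lambda_1'$, $f_2\ge\lambda_2'$ and $f_3\ge\lambda_3$, let $p$ minimize $p_1+p_2+2p_{12}$. Then $f_i(p)=\lambda'_i$ for $i=1,2$. Otherwise slice $i$ could be switched off with a small probability, which would lower no other rate.

Let $\xi=q_{12}-tp_{12}$. Since $f_i(q-tp)=0$ for $i=1,2$, and the entries of $q-tp$ sum to $1-t$,

$$q-tp=(1-t+c\xi,\ -\theta_1\xi,\ -\theta_2\xi,\ \xi). \tag{9}$$

Applying $f_3$ gives

$$(1-t)r_0+\xi\sigma_3\le0. \tag{10}$$

We also have the implications

$$\xi<0\ \Longrightarrow\ q_1\ge\theta_1|\xi|\ \text{ and }\ q_2\ge\theta_2|\xi|, \tag{11}$$

$$\xi>0\ \Longrightarrow\ q_{12}\ge\xi\ \text{ and }\ q_0\ge1-t. \tag{12}$$

These are immediate from (9), except for the bound on $q_0$ when $c<0$. In that case put $\ell'=\lambda_1'/\theta_1\le\ell$. Then $q_{12}\le f_1(q)/\theta_1=t\ell'$, and (8) gives $\lambda_1'+\lambda_2'\le1+c\ell'$. Since $f_1(q)+f_2(q)=1-q_0+cq_{12}$,

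$$q_0\ge1-t+c(q_{12}-t\ell')\ge1-t.$$

*Step 4: the sign table.* If $\sigma_3\ge0$, then $q_1q_2=0$, so $\xi\ge0$ by (11). If $\sigma_3<0$, then $q_0q_{12}=0$, so $\xi\le0$ by (12). In both cases $\xi\sigma_3\ge0$, contradicting (10). This holds for every $t<1$, so $G=1$.

*Step 5: random hopping.* Let $t<3/4$. Here

$$q_0q_{12}=q_1q_2=x_1^+(1-x_1^+)\,x_2^+(1-x_2^+)\le\tfrac1{16}.$$

Since $0\le D_{\{i\}}\le D_{\{1,2\}}\le r_0$, we have $-r_0\le\sigma_3\le\min(\theta_1,\theta_2)\,r_0$.

If $\xi<0$, then (11) gives $\xi\sigma_3\ge-\min(q_1,q_2)\,r_0\ge-r_0/4$. If $\xi>0$, then (12) gives $q_0>1/4$, hence $\xi\le q_{12}<1/4$, and again $\xi\sigma_3\ge-r_0/4$. The same bound is trivial for $\xi=0$. It contradicts (10), so $G(\mathrm{RH})\le4/3$.

**Lower bound.** Use the network and traffic (5) with $B=3$ and $\rho=2/3$. Given $3/4<t<1$, choose $\varepsilon$ so that $t(1-\varepsilon)\rho\ge1/2$ and $1/4+\varepsilon<t(1/3-\varepsilon)$. Under RH,

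$$\mathbb E[M_3\mid X]/m\le(1-X_1)(1-X_2)+\varepsilon.$$

By (6) and Proposition 2(ii), every limit point with slice 3 saturated has $\omega_3\le1/4+\varepsilon<t\lambda_3$. By (A), RH fails to carry $tm\lambda$ for all large $m$. ∎

## VI. Arbitrary Slicing Configurations

Slices may now hold different amounts of spectrum, and a cell may contain several slices. Both examples in this section use the same simple table. Each slice $s$ designates $h_s$ of its channels as *home* channels and the rest as *spare* channels. It uses a spare channel only when all its home channels are busy.

**Proposition 3.** *Suppose that each channel overlaps at most one channel of any other slice. Suppose also that the slices can be ordered so that a home channel has rate at least $1$ unless an overlapping spare channel of an earlier slice is active. If $\lambda_s<h_s$ for all $s$, then the home-first table carries $m\lambda$ for all large $m$.*

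*Proof.* The assumptions give

$$M_s/m\ge\min(Q_sX_s,h_s)-\sum_{u<s}(Q_uX_u-h_u)^+.$$

If the table fails for infinitely many $m$, take $j$ and a limit point from (B). Proposition 2(i) and induction on $i$ give $Q_ix_i^+<h_i$ for all $i\le j$. This contradicts $x_j^+=1$. ∎

### A. The Exact Factor of Random Hopping

For $d\ge1$, put

$$\Gamma_d=\frac{(d+1)^{d+1}}{d^d},\qquad\text{so that}\qquad\frac1{\Gamma_d}=\max_{0\le y\le1}y(1-y)^d.$$

The maximum is attained at $y=1/(d+1)$. In particular $\Gamma_1=4$, $\Gamma_2=27/4$, and $\Gamma_d<e(d+1)$.

**Theorem 3.** *Over configurations of overlap degree $d$, $G(\mathrm{RH})=\Gamma_d$. The lower bound already holds with $d+1$ cells of equal power.*

*Proof.* **Upper bound.** Suppose that some policy carries $m\lambda$ for some $m$, and take a release order. Let $U_i$ be the service rate of slice $i$ in the original network when exactly the channels of $T_i$ are active. By (2), $\lambda_i\le U_i$.

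Under RH, a channel of slice $i$ is active with probability $X_i$. Independently, the at most $d$ channels of earlier slices that overlap it are all idle with probability at least $(1-\max_{u<i}X_u)^d-o(1)$. The error comes from sampling without replacement and is uniform in $X$. An empty maximum is taken to be $0$. When these channels are idle, the channel's rate is at least its contribution to $U_i$. Thus

$$\mathbb E[M_i\mid X]/m\ge U_iX_i\big(1-\max_{u<i}X_u\big)^d-o(1).$$

Suppose that RH fails to carry $tm\lambda$ for infinitely many $m$, where $t\le1/\Gamma_d$. By (B) and Proposition 2(i),

$$x_i^+\big(1-\max_{u<i}x_u^+\big)^d\le1/\Gamma_d\qquad(i\le j).$$

Induction gives $x_i^+\le1/(d+1)$ for all $i\le j$, contradicting $x_j^+=1$.

**Lower bound.** Fix $1/\Gamma_d<t<1$. Arrange the slices as a complete $d$-ary tree of depth $K$. A slice at depth $k$ has $L^{k+1}$ home channels and $L^k$ spare channels. The spare channels of each of its $d$ children occupy the same frequencies as its home channels. There are no other overlaps.

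Working down from the root, place the children of each slice in the $d$ cells other than its own. Slices in one cell then have disjoint spectrum, and the overlap degree is $d$. By (C3), we may take interference-free rates to be $1$ and interfered rates to be at most $\varepsilon$.

Set $\lambda_s=(1-\varepsilon)h_s$. Proposition 3, with children ordered before parents, shows that $m\lambda$ is carried for all large $m$.

The traffic $t\lambda$ has the same load per channel in every slice, namely $\rho=t(1-\varepsilon)L/(L+1)$. Put $\eta=\varepsilon+1/(L+1)$. Choose $L$ large and $\varepsilon$ small so that

$$\beta=\frac{\rho}{1/\Gamma_d+\eta}>1.$$

Under RH,

$$\frac{\mathbb E[M_s\mid X]}{mQ_s}\le X_s\Big(\prod_{u\text{ child of }s}(1-X_u)+\eta\Big). \tag{13}$$

Consider any limit point for the traffic $tm\lambda$. Let $y_k$ be the least $x_s^-$ at depth $k$. Proposition 2(ii) gives $y_K\ge\rho/(1+\eta)$ at the leaves. A slice at depth $k-1$ is either saturated or satisfies

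$$x_s^-\big((1-y_k)^d+\eta\big)\ge\rho.$$

Since $y_k\big((1-y_k)^d+\eta\big)\le1/\Gamma_d+\eta$, it follows that $y_{k-1}\ge\min(1,\beta y_k)$.

Choose $K$ with $\beta^{K-1}\rho\ge1+\eta$. Then $y_1=1$. For the root $s$, (13) and Proposition 2(ii) give $\omega_s\le\eta Q_s<\rho Q_s=t\lambda_s$. By (A), with $T$ consisting of the root, RH fails to carry $tm\lambda$ for all large $m$. ∎

### B. Unbounded Loss of Interference-Aware and Maximum-Sum Tables

**Theorem 4.** *Over configurations with three cells, one slice per cell, and overlap degree $1$, $G(\mathrm{IA})=G(\mathrm{MS})=\infty$.*

*Proof.* Fix $0<t<1$, an integer $L\ge4/t$, and $\varepsilon>0$ with $\varepsilon(L^2+1)<t/2$. Take three mutually adjacent hexagons and three disjoint bands $F_1,F_2,F_3$, containing $L$, $1$ and $L^2$ channels respectively. Slice $s$ has home band $F_s$ and spare band $F_{s+1}$, with indices modulo 3. Every frequency belongs to exactly two slices.

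*Choice of powers.* Measure capacities in units of $\eta_1w$. Write $C_s$ for the interference-free capacity of a channel of slice $s$, and $C_{s|u}$ for its capacity under interference from slice $u$.

Set $P_3=2P_2$. Reflection symmetry, (C1) and (C2) give

$$C_{1|3}<C_{1|2}\le2C_{1|3}. \tag{14}$$

Choose $P_1$ so large that $C_{3|1}<1/2$ for every $N_0$.

For small $N_0$, doubling the power raises the interference-free spectral efficiency by at least $1/2$ at every location. Harmonic means are superadditive, so $C_3\ge C_2+1/2$. Consequently,

$$C_{1|2}+C_{2|1}-C_2>C_{1|3}+C_{3|1}-C_3. \tag{15}$$

Choose the unit of rate of slice 1 to correspond to $C_{1|3}$, and those of slices 2 and 3 to correspond to $C_2$ and $C_3$. By (C3), we may decrease $N_0$ until the interfered rates of slices 2 and 3 are at most $\varepsilon$.

*A good table.* Let $\lambda=(L/2,\,1/2,\,L^2/2)$. The home channels of slice 1 always have rate at least $1$. Those of slices 2 and 3 overlap only spare channels of the preceding slice. By Proposition 3, the home-first table carries $m\lambda$ for all large $m$.

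*Failure of IA and MS.* Suppose that slices 2 and 3 use all their channels. Under IA, slice 1 fills $F_2$ before $F_1$, by (14). It does so under MS as well, because the two sides of (15) are the changes in total capacity when it activates a channel in $F_2$ and in $F_1$, respectively. Under either policy,

$$M_1/m\le2Q_1X_1,\qquad M_2/m\le(1-Q_1X_1)^++\varepsilon(L^2+1),\qquad M_3/m\le L+\varepsilon L^2.$$

Consider a limit point for the traffic $tm\lambda$ with slices 2 and 3 saturated. Slice 1 is saturated or has $\omega_1=tL/2\ge2$. In both cases $Q_1x_1^-\ge1$, the latter by Proposition 2(ii). Applying that proposition again,

$$\omega_2\le\varepsilon(L^2+1)<t\lambda_2,\qquad\omega_3\le L+\varepsilon L^2<t\lambda_3.$$

By (A) with $T=\{2,3\}$, both policies fail to carry $tm\lambda$ for all large $m$. Since $t$ was arbitrary, the theorem follows. ∎

In these same networks, RH carries $m\lambda/4$ for all large $m$, by the upper-bound argument of Theorem 3. Hopping without any cooperation can therefore outperform both cooperative tables by an arbitrarily large factor.

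## VII. Conclusion

We determined how far the carried traffic of interference-aware slicing can be improved when buffers are long and channels are many. On a common band, the policy of [1] has the largest worst-case factor that a table can have, and for three cells a sign rule removes the loss. Under arbitrary slicing its loss is unbounded, whereas that of random hopping is exactly $(d+1)^{d+1}/d^d$.

These results concern worst-case throughput. They do not bound delay or cover short buffers, so they do not conflict with the delay gains measured in [1]. The exact factor of random hopping on a common band with four or more cells remains open.

## Appendix A: Proof of Proposition 1

Let $\mathcal O$ be the set of operating points. It is compact and finite-dimensional, so its convex hull is compact and consists of finite mixtures. Constants below depend on the network and on $\lambda$, but not on $R$, the table or the initial state.

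*Regular paths.* Write $\bar M_s(\mathbf n)$ for the service rate in state $\mathbf n$. For $0\le k<Q_s$, the process

$$W_{s,k}(\tau)=(n_s(\tau)-k)^+-(n_s(0)-k)^+-\int_0^\tau\Big(\lambda_s\mathbf 1\{k\le n_s<Q_s+R\}-\bar M_s\mathbf 1\{n_s>k\}\Big)\,d\tau'$$

is a martingale with unit jumps at a bounded rate. Thus $\mathbb EW_{s,k}(\tau)^2=O(\tau)$.

Call a path *$z$-regular* if $|W_{s,k}(\tau)|\le(z+\tau)^{2/3}$ for all $s$, $k$ and $\tau$. Apply Doob's inequality on each block $2^iz\le z+\tau\le2^{i+1}z$ and sum over $i\ge0$. This shows that a path is $z$-regular with probability $1-O(z^{-1/3})$.

**Claim.** *Let $\tau_i\to\infty$, $R_i/\tau_i\to\infty$ and $z_i=O(\tau_i)$. For each $i$, take a $z_i$-regular path with buffer $R_i$, and average the table entries that it visits over $[0,\tau_i]$. Every accumulation point of these averages lies in $\operatorname{conv}\mathcal O$.*

To prove the claim, rescale time by $\tau_i$. By the Arzelà–Ascoli theorem, along a subsequence the integrated entries converge uniformly on $[0,1]$ to a function $v\mapsto\int_0^v\nu_u\,du$, with $\nu_u\in\mathcal K$ almost everywhere. We may also assume that each $n_s(0)/\tau_i$ converges in $[0,\infty]$. By regularity, $n_s$ varies by $O(\tau_i)$ over the interval.

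If $n_s(0)/\tau_i\to\infty$, then slice $s$ is saturated throughout. Otherwise $n_s=o(R_i)$, so the slice is never blocked. In that case $n_s(\tau_iv)/\tau_i$ converges uniformly to a nonnegative Lipschitz function $y_s$. For every $k<Q_s$, and for almost every $v$,

$$y_s'(v)=\lambda_s\nu_v(b_s\ge k)-\mathbb E_{\nu_v}[M_s;\,b_s>k].$$

Almost everywhere on $\{y_s>0\}$, the slice is saturated. Almost everywhere on $\{y_s=0\}$, the derivative vanishes, so the slice is balanced. Hence $\nu_v\in\mathcal O$ for almost every $v$, and the claim follows.

*Stationary distributions.* Let $\bar\nu_R$ be the stationary mean of the table entry. Apply the claim to the stationary chain with $\tau=z=\sqrt R$. The distance from its time average to $\operatorname{conv}\mathcal O$ tends to zero in probability. Taking expectations shows that every accumulation point of $\bar\nu_R$ lies in $\operatorname{conv}\mathcal O$. If $P_s^B$ is the blocking probability, flow conservation gives

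$$\mathbb E_{\bar\nu_R}M_s=\lambda_s(1-P_s^B). \tag{16}$$

*Part (b).* If $\lambda$ is not carried, some accumulation point has $\mathbb EM_s\le\lambda_s$ for all $s$, with at least one strict inequality. Write it as a mixture of operating points with positive weights. Let $j$ be the first slice for which some component has $\mathbb EM_j<\lambda_j$. In that component, $j$ must be saturated.

For $i<j$, every component has $\mathbb EM_i\ge\lambda_i$, while the mixture has $\mathbb EM_i\le\lambda_i$. Equality therefore holds in every component, and $i$ is balanced.

*Part (a).* Suppose that the conclusion fails for $T$. If a mixture saturates $T$, so does each of its components. Hence

$$\nu\in\operatorname{conv}\mathcal O,\ \ T\text{ saturated}\quad\Longrightarrow\quad\mathbb E_\nu M_s<\lambda_s\ \text{ for all }s\in T. \tag{17}$$

Let $H_z=\{\mathbf n:n_s\ge Q_s+z\text{ for all }s\in T\}$. We show that, for all large $z$ and all $R\ge z$, every $z$-regular path starting in $H_z$ keeps all channels of $T$ busy until time $\sqrt R$.

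Otherwise there are $z_i\to\infty$ and regular paths on which a fixed $s\in T$ is the first member of $T$ to release a channel, at a time $\tau_i\le\sqrt{R_i}$. Regularity forces $z_i=O(\tau_i)$. It also gives $n_s=O(\tau_i)=o(R_i)$ on $[0,\tau_i]$, so $s$ is not blocked there. Since $n_s(\tau_i)<n_s(0)$, the time average of $\bar M_s$ is at least $\lambda_s-o(1)$. The claim then contradicts (17).

Fix such a $z$, large enough that a path is $z$-regular with probability at least $1/2$. From any state, the chain reaches $H_z$ within unit time with probability at least some $p>0$ independent of $R$. For this it suffices to have enough arrivals and no departures.

The chain therefore alternates between periods of mean length at most $1/p$ and periods of mean length at least $\sqrt R/2$ in which all channels of $T$ are busy. Thus every accumulation point of $\bar\nu_R$ saturates $T$. By (16) and (17), $\lambda$ is not carried. ∎

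## Appendix B: Proof of Proposition 2

If $s$ is saturated, then $\varphi(x^+)\le\varphi(X)\le\varphi(x^-)$ almost surely under the limiting law. Both statements follow by taking expectations. Now let $s$ be balanced, so that $\omega_s=\lambda_s$. Note that $M_s/m$ is nonnegative and at most a constant times $X_s$.

*(i)* Suppose that $\varphi(x^+)>\lambda_s$. Since $\lambda_s>0$, we have $x_s^+>0$. Choose $0<\delta<x_s^+$ so that $\varphi(X)\ge\lambda_s+\delta$ whenever $X_s\ge x_s^+-\delta$ and $X_u\le x_u^++\delta$ for all $u\ne s$. The latter conditions hold with probability $1-o(1)$.

By the pigeonhole principle, there is a level $k$ with

$$x_s^+-\delta\le\frac{k}{mQ_s}\le x_s^+-\frac\delta2,\qquad\nu(b_s=k)=O(1/m).$$

Equation (1) at this level gives

$$\lambda_s\nu(b_s\ge k)\ge(\lambda_s+\delta)\,\nu(b_s>k)-o(1).$$

Hence $\nu(b_s>k)\to0$, contradicting the definition of $x_s^+$.

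*(ii)* If $x_s^-=1$, argue as for a saturated slice. Otherwise suppose that $\varphi(x^-)<\lambda_s$. Choose $0<\delta<1-x_s^-$ so that $\varphi(X)\le\lambda_s-\delta$ whenever $X_s\le x_s^-+\delta$ and $X_u\ge x_u^--\delta$ for all $u\ne s$.

Choose $k$ with $k/(mQ_s)\in[x_s^-+\delta/2,\,x_s^-+\delta]$ and $\nu(b_s=k)=O(1/m)$. Subtracting (1) at level $k$ from (1) at level $0$ gives

$$\lambda_s\nu(b_s<k)=\mathbb E[M_s/m;\,b_s\le k]\le(\lambda_s-\delta)\,\nu(b_s\le k)+o(1).$$

Hence $\nu(b_s<k)\to0$, contradicting the definition of $x_s^-$. ∎
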